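# Shape Memory of Wasserstein Flows with the Distance Kernel in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Wasserstein flow of the interaction energy with the negative distance kernel, a Dirac measure in $\mathbb R^d$, $d\ge3$, explodes into a sphere. Particle methods replace the Dirac measure by a tiny cube, and experiments suggest that this is harmless in high dimensions. We ask how long the cube is remembered. We prove that, as $d\to\infty$, the forward scheme needs $\exp(\Theta(d^3))$ steps to change its shape at all. Until then the relative Wasserstein error tends to $0.2135\ldots$, although the relative error in maximum mean discrepancy tends to zero. The cube then turns into an explicit product measure, which is still not round and persists for $\exp(\Theta(d^5))$ steps. This is the beginning of a staircase in which the cumulant of order $2k$ is removed at logarithmic time $d^{2k-1}$ by a flow along an orthogonal polynomial. For symmetric particle configurations we justify this description to every order and show that the staircase can be infinite. All results are uniform in the step size and include the flow in continuous time.

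## 1 Introduction

For the kernel $K(x,y)=-\|x-y\|$, the *interaction energy* and the *maximum mean discrepancy* (MMD) are
$$\mathcal E_K(\mu)=-\frac12\iint\|x-y\|\,\mathrm d\mu(x)\,\mathrm d\mu(y),\qquad \mathcal D_K^2(\mu,\nu)=\mathcal E_K(\mu-\nu).$$
For $d\ge3$, the Wasserstein steepest descent flow $\gamma(t)$ of $\mathcal E_K$ starting at $\delta_0$ is the uniform distribution on a sphere of radius $tr_d^*$ [2]. Here $r_d^*$ is half the mean distance of two points on the unit sphere, so $r_d^*\to2^{-1/2}$.

Altekrüger, Hertrich and Steidl [1] use $\gamma$ as a benchmark. Since a particle flow cannot start in one point, they start it in a cube of size $10^{-9}$. In two and three dimensions they observe that the initial shape affects the result. For $d=10$ and $d=1000$ they find nearly perfect agreement with $\gamma$, measured in MMD. This raises the following question.

> Does a high-dimensional explosion really forget the shape of its seed? If not, when and how does the shape change?

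**Contributions.** We show that the shape is kept for an extremely long time and that MMD does not detect this. More precisely, we determine the limit $d\to\infty$ of the nonlinear dynamics at times whose logarithm is polynomial in $d$ (Theorem 4.1). All coordinates are deformed by one scalar map. This map is constant in time except on the scales $d^3,d^5,d^7,\dots$, where it solves explicit equations. For the uniform cube we obtain two steps and three plateaus (Corollary 5.1). For suitable particle seeds we obtain infinitely many (Corollary 5.2).

**Related Work.** In fixed dimension, convergence to a round self-similar profile is known for Newtonian and more singular repulsion [4, 5]. The stability of spheres was studied for radial perturbations in [6] and by linearization in [7]. Recent work on MMD flows gives well-posedness and asymptotic criticality [8] as well as local convergence rates [9]. The closest dynamical result we know is due to Lin and Rigollet [10]. They prove convergence to the uniform measure on closed manifolds. They also construct slow solutions, which are small perturbations of the uniform measure on a fixed torus. These works do not describe the dependence on $d$. Our solutions stay at a distance of order one from the sphere, and their limit dynamics are nonlinear.

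Polynomial time scales in $d$ are familiar from the linear dynamics of kernel regression [11]. The preference for low moments is known for high-dimensional kernel tests [12] and was observed in neural network training [13]. Our limit equations are steepest descents under moment constraints, in the spirit of [14]. The proofs use Tukey's polykays [15, 16] and a singular perturbation argument with several time scales, cf. [17]. The entropy identity (16) is an analogue of the one in [10].

**Outline.** Sect. 2 introduces the seeds and Sect. 3 the limit equations. The main theorem is stated in Sect. 4 and applied in Sect. 5. The appendices contain the proofs.

## 2 Explosions of Small Seeds

With the convention $0/0=0$, let
$$v_\mu(x)=\int\frac{x-y}{\|x-y\|}\,\mathrm d\mu(y).$$
Put $[t]=\tau\lfloor t/\tau\rfloor$ for a step size $\tau>0$, and $[t]=t$ for $\tau=0$. The **explosion** of a seed $\nu_d\in\mathcal P_2(\mathbb R^d)$ of size $\varepsilon>0$ is given by
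$$X_0(a)=\varepsilon a,\qquad \dot X_t(a)=v_{\mu_{[t]}}(X_{[t]}(a)),\qquad \mu_t=(X_t)_\#\nu_d.\tag{1}$$

Let $\lambda$ be a symmetric probability measure on $\mathbb R$ with variance one and compact, infinite support. Let $I=[-L,L]$ be the convex hull of its support. We consider two seeds.

- The **product seed** is $\nu_d=\lambda^{\otimes d}$. Here we assume that $\lambda$ has a bounded density.
- The **particle seed** is the uniform distribution on all signed permutations of $(a_1^*,\dots,a_d^*)$, where $a_i^*$ is the $\frac{i-1/2}{d}$-quantile of $|\cdot|_\#\lambda$.

The field $v_\mu$ is monotone, so trajectories never collide. For the product seed, (1) is the gradient flow of $\mathcal E_K$ if $\tau=0$. If $\tau>0$, it interpolates the forward scheme of [1], because the steepest descent direction at an atomless measure is $(\mathrm{Id},v_\mu)_\#\mu$. For the particle seed, (1) is the particle flow of [1] or its explicit Euler discretization.

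In all cases the solution is global and unique. For $\tau=0$, $d\ge2$ and a bounded, compactly supported density, this is part of the $L^p$ theory in [3]; see also [8]. By uniqueness, $X_t$ commutes with signed permutations.

Let $G_d$ be the set of $a\in\operatorname{supp}\nu_d$ for which the empirical distribution function of $|a_1|,\dots,|a_d|$ is uniformly within $d^{-1/4}$ of that of $|\cdot|_\#\lambda$. This set is invariant under signed permutations. For the particle seed it contains all particles. For the product seed, the Dvoretzky–Kiefer–Wolfowitz inequality [18] gives $\nu_d(G_d)\ge1-2e^{-2\sqrt d}$. For $a\in G_d$ and increasing $h\in C([0,L])$, integration by parts yields
$$\Big|\frac1d\sum_{i=1}^dh(|a_i|)-\int h(|x|)\,\mathrm d\lambda(x)\Big|\le d^{-1/4}\big(h(L)-h(0)\big).\tag{2}$$

## 3 Moment Flows

Let $\mathcal N$ be the standard normal distribution on $\mathbb R$. For an odd, strictly increasing $f\in C(I)$, denote by $m_n[f]$ and $\kappa_n[f]$ the moments and cumulants of $f_\#\lambda$. Let $P_n[f]$ be its monic orthogonal polynomial of degree $n$.

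Starting from $f_1(\infty):=\mathrm{Id}$, we define **stage** $k\ge2$ by the equation
$$\partial_\sigma f_k=-c_k\,\kappa_{2k}[f_k]\;P_{2k-1}[f_k]\circ f_k,\qquad f_k(0)=f_{k-1}(\infty),\tag{3}$$
where
$$c_k=4^{1-2k}\binom{4k-2}{2k-1}.$$
For example, $c_2=\frac5{16}$ and $c_3=\frac{63}{256}$. Equation (3) is a locally Lipschitz ODE for odd functions in $C(I)$. It moves points along an odd polynomial field and thus preserves strict monotonicity. By orthogonality, it conserves all moments of order less than $2k$.

We call stage $k$ **regular** if its solution is global and converges uniformly to a strictly increasing map $f_k(\infty)$ with $\kappa_{2k}[f_k(\infty)]=0$. If stages $2,\dots,k$ are regular, then
$$\lambda_k:=f_k(\infty)_\#\lambda$$
has compact support and shares its first $2k+1$ moments with $\mathcal N$. The following proposition is proved in Appendix D.

**Proposition 3.1.**

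(i) *Let $\lambda$ be uniform on $[-\sqrt3,\sqrt3]$. Then stages 2 and 3 are regular and nonconstant. Moreover, $f_2(\sigma)_\#\lambda$ is the law of*
$$\frac{U}{\sqrt{1-\theta(\sigma)U^2}},\qquad U\text{ uniform on }[-1,1],\tag{4}$$
*normalized to variance one. The parameter $\theta(\sigma)$ increases from $0$ to the unique $\theta^*\in(0.82,0.83)$ at which this law has kurtosis $3$.*

(ii) *There exists a measure $\lambda$ for which all stages are regular and nonconstant.*

## 4 Flows in High Dimensions

We introduce a radius and a logarithmic time by
$$\ell(t)=\varepsilon\sqrt d+\frac t{\sqrt2},\qquad s(t)=\log\Big(1+\frac t{t_0}\Big),\qquad t_0=\tau+\varepsilon\sqrt d.$$
If $\varepsilon\sqrt d\ll\tau$, then $n$ steps correspond to $s=\log(1+n)+o(1)$. We combine stages $2,\dots,J$ into one map
$$F_{d,s}=\mathrm{Id}+\sum_{k=2}^J\Big(f_k\big(s/d^{2k-1}\big)-f_k(0)\Big).$$

**Theorem 4.1.** *Let $J\ge2$ and let stages $2,\dots,J$ be regular. For the particle seed, set $e_d=d^{-2J-1}$. For the product seed, assume $J\le3$ and set $e_d=\max\{d^{-2J-1},d^{-6}\}$. If $e_dS_d\to0$, then*
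$$\sup_{t:\,s(t)\le S_d}\ \sup_{a\in G_d}\ \max_{1\le i\le d}\Big|\frac{\sqrt d}{\ell(t)}X_t(a)_i-F_{d,s(t)}(a_i)\Big|\longrightarrow0\qquad(d\to\infty),$$
*uniformly in $\varepsilon>0$ and $\tau\ge0$.*

The proof occupies Appendices A–C. It has the following consequence for the error with respect to the benchmark.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\varepsilon,\tau,t$ depend on $d$, with $s(t)\le S_d$ and $t/(\varepsilon\sqrt d)\to\infty$. Then*
$$\frac{W_2(\mu_t,\gamma(t))}{W_2(\delta_0,\gamma(t))}=W_2\big((F_{d,s(t)})_\#\lambda,\mathcal N\big)+o(1),\qquad \frac{\mathcal D_K(\mu_t,\gamma(t))}{\mathcal D_K(\delta_0,\gamma(t))}\to0.$$

## 5 Examples

We now insert Proposition 3.1 into Corollary 4.2, assuming throughout that $t/(\varepsilon\sqrt d)\to\infty$. All limit laws have compact support and therefore differ from $\mathcal N$.

**Corollary 5.1 (The cube).** *Let $\nu_d$ be uniform on $[-\sqrt3,\sqrt3]^d$. In each of the following regimes, the relative MMD error tends to zero and the relative Wasserstein error tends to $W_2(\rho,\mathcal N)>0$.*

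| Regime | Coordinate law $\rho$ |
|---|---|
| $s\ll d^3$ | uniform law $\lambda$ |
| $s/d^3\to\sigma\in(0,\infty)$ | normalized law (4) |
| $d^3\ll s\ll d^5$ | $\lambda_2$, given by $\theta=\theta^*$ |
| $s/d^5\to\sigma\in(0,\infty)$ | $f_3(\sigma)_\#\lambda$ |
| $d^5\ll s\ll d^6$ | $\lambda_3$ |

In the first regime, the monotone coupling gives
$$W_2(\lambda,\mathcal N)=\big(2-2\sqrt{3/\pi}\big)^{1/2}=0.2135\ldots$$
To compare scales, take $d=1000$, a cube of size $10^{-9}$ and $t\le1$. Then $s<20$ for every step size, whereas $d^3=10^9$.

**Corollary 5.2 (An infinite staircase).** *Consider the particle seed for the measure in Proposition 3.1(ii). For every $k\ge1$, the relative Wasserstein error tends to $W_2(\lambda_k,\mathcal N)>0$ if $d^{2k-1}\ll s\ll d^{2k+1}$.*

By the method of moments, $W_2(\lambda_k,\mathcal N)\to0$ as $k\to\infty$. Thus each fixed accuracy is reached at some logarithmic time $d^\alpha$, but no single exponent $\alpha$ suffices for all accuracies.

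## 6 Conclusions

In high dimensions, an explosion loses the shape of its seed one cumulant at a time. Neither a small step size nor a small MMD error implies that the resulting cloud is round.

Our results are asymptotic in $d$ and concern symmetric seeds. They cover the mean-field version of the experiment in [1], but not a finite independent sample from the cube. For product seeds, our proof stops at $s=o(d^6)$. Going further requires finer control of the fluctuations of the empirical moments. We also do not know whether the stages $k\ge4$ of the uniform law are regular.

## A The Velocity Generated by One Orbit

In Appendices A–C, $d$ is large and constants do not depend on $d,\varepsilon,\tau$. Vector-valued errors are measured in the maximum norm.

Fix $R\ge1$ and $N=4J+4$, and let
$$\Xi_R=\{\xi\in\mathbb R^d:\|\xi\|^2=d,\ \|\xi\|_\infty\le R\}.$$
Set $m_n(\xi)=\frac1d\sum_i\xi_i^n$ for even $n$ and $m_n(\xi)=0$ for odd $n$. Write $m(\xi)=(m_4,m_6,\dots,m_N)(\xi)$. Since $m_2=1$ on $\Xi_R$, the associated cumulants of order at most $N$ are polynomials in $m(\xi)$. With componentwise powers, put
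$$u_j(\xi)=\xi^{2j-1}-m_{2j}(\xi)\,\xi .$$

For $\xi,\eta\in\Xi_R$ and $\beta\in[\frac12,2]$, let $Y$ be a uniformly random signed permutation of $\eta$, and decompose
$$w(\beta,\xi,\eta):=\sqrt d\;\mathbb E\frac{\xi-\beta Y}{\|\xi-\beta Y\|}=w^\parallel\xi+w^\perp,\qquad w^\perp\perp\xi.$$

**Lemma A.1.** *There are functions $\Phi_d$, converging to $(1+\beta^2)^{-1/2}$ in $C^1([\frac12,2])$, such that $w^\parallel=\Phi_d(\beta)+O(d^{-3})$. Moreover,*
$$w^\perp=-\frac1{\sqrt2}\sum_{j=2}^Jd^{1-2j}\,Q_j\big(\beta,m(\xi),m(\eta)\big)\,u_j(\xi)+O(d^{-2J-1}).$$
*Each $Q_j(\beta,m,m')$ is a polynomial in $(m,m')$ of bounded degree, with the following properties.*

(a) *Its coefficients are bounded in $C^1([\frac12,2])$, uniformly in $d$.*

(b) *The monomials involving $m$ have coefficients $O(d^{-3})$.*

(c) *The polynomial $Q_j(1,m,m')-c_j\kappa_{2j}(m')$ has coefficients $O(d^{-1})$.*

*Proof.* 1. Let $z=\langle\xi,Y\rangle/d$. Then $w^\parallel=\mathbb E\tilde\psi$ and $w^\perp=-\mathbb E[\psi\,(Y-z\xi)]$, where
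$$\tilde\psi=\frac{1-\beta z}{\sqrt{1+\beta^2-2\beta z}},\qquad \psi=\frac{\beta}{\sqrt{1+\beta^2-2\beta z}}.$$
We replace both functions by their Taylor polynomials in $z$ of degree $N-1$. The error in either integrand is at most $C\sqrt d\,|z|^N$. For $|z|\le\frac12$ this is Taylor's theorem. For $|z|>\frac12$, which includes the case $\xi=\beta Y$, it holds because the exact and the approximate integrands are bounded by $C\sqrt d$.

Conditionally on the permutation, $z$ is a Rademacher sum of variance at most $R^2/d$. By Khintchine's inequality, the expected error is $O(d^{(1-N)/2})=O(d^{-2J-1})$.

2. Next, we compute $\mathbb Ez^n$ for $n\le N$. The expectation $\mathbb E[Y_{i_1}\cdots Y_{i_n}]$ depends only on the partition $\pi$ of $\{1,\dots,n\}$ into the level sets of $l\mapsto i_l$. Call it $M_\pi$, and define the polykays $k_\pi$ by
$$M_\pi=\sum_{\pi'\text{ refines }\pi}k_{\pi'}.$$
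If $\pi$ has an odd block, then so does each refinement, and hence $M_\pi=k_\pi=0$. Interchanging sums gives, for all $\xi\in\mathbb R^d$,
$$\mathbb Ez^n=\sum_{\pi\text{ with even blocks}}k_\pi\prod_{B\in\pi}d^{1-|B|}m_{|B|}(\xi).\tag{5}$$

If all blocks are even, $M_\pi$ is the average of $\prod_B\eta_{i_B}^{|B|}$ over distinct indices $i_B$. By inclusion–exclusion, it equals $\prod_Bm_{|B|}(\eta)$ plus a polynomial in $m(\eta)$ with coefficients $O(d^{-1})$. Möbius inversion and the moment–cumulant formula show that $k_\pi$ equals $\prod_B\kappa_{|B|}(m(\eta))$ up to a polynomial of the same kind.

The odd moments of $z$ vanish. By (5), we have $\mathbb Ez^2=d^{-1}$, $\mathbb Ez^4=3d^{-2}+O(d^{-3})$, and $\mathbb Ez^n=O(d^{-3})$ for $6\le n\le N$. This proves the claim on $w^\parallel$ with $\Phi_d=\tilde\psi_0+\tilde\psi_2/d+3\tilde\psi_4/d^2$, where subscripts denote Taylor coefficients in $z$.

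3. Finally, $\mathbb E[z^{n-1}Y]=\frac dn\nabla_\xi\mathbb Ez^n$. On $\Xi_R$, the projection of $d\,\nabla m_{2j}$ onto $\xi^\perp$ is $2j\,u_j(\xi)$, and $u_1=0$. Differentiating (5) gives the formula for $w^\perp$ with
$$Q_j=\sqrt2\sum_{n=1}^N\psi_{n-1}(\beta)\,\frac{2j}n\sum_\pi k_\pi\sum_{\substack{B\in\pi\\|B|=2j}}\ \prod_{B'\in\pi\setminus\{B\}}d^{1-|B'|}m_{|B'|}(\xi).$$
The terms with $j>J$ are absorbed in the error, and (a) is clear. A dependence on $m(\xi)$ requires a block $B'$ of size at least four, which proves (b). Every partition with more than one block contributes a factor $O(d^{-1})$. Since $\sqrt2\,\psi_{2j-1}(1)=c_j$, this proves (c). ∎

## B Reduction to the Directions

Write $X_t(a)=r_t(a)\xi_t(a)/\sqrt d$ with $r_t(a)=\|X_t(a)\|$. Let $\mathbb E_b$ denote the expectation with respect to $\nu_d$ conditioned on $G_d$.

**Lemma B.1.** *As long as $\xi_t(a)\in\Xi_R$ for all $a\in G_d$, the following statements hold uniformly on $G_d$.*

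(i) $r_t(a)=(1+o(1))\,\ell(t)$.

(ii) $\xi_t(a)=a+O\big(d^{-1/4}+d^{-3}s(t)\big)$.

(iii) *For $s\ge d$, we have*
$$\partial_s\xi(a)=-\sum_{j=2}^Jg_j\,u_j(\xi(a))+O(e_d),\qquad g_j=\chi\,d^{1-2j}q_j.\tag{6}$$
*Here $\chi=1+o(1)$ and $q_j=\mathbb E_b\,Q_j\big(1,m(\xi(b)),m(\xi(b))\big)$ do not depend on $a$.*

*Proof.* Let $\underline r_t=\inf_{G_d}r_t$ and $\omega_t=\sup_{G_d}r_t/\underline r_t-1$. By (2), $r_0(a)=\varepsilon\sqrt d\,(1+O(d^{-1/4}))$. Hence $\omega_0$ and $\xi_0(a)-a$ are $O(d^{-1/4})$. While $\omega_t\le1$, symmetry and the bound on $\nu_d(G_d)$ give
$$\sqrt d\,v_{\mu_t}(X_t(a))=\mathbb E_b\,w\Big(\frac{r_t(b)}{r_t(a)},\xi_t(a),\xi_t(b)\Big)+O(e^{-\sqrt d}).\tag{7}$$
By Lemma A.1, the tangential part is $O(d^{-3})$. For a grid time $t$ and $0\le h\le\tau$, it follows that
$$\begin{aligned}r_{t+h}(a)&=r_t(a)+h\Big(\mathbb E_b\,\Phi_d\big(\tfrac{r_t(b)}{r_t(a)}\big)+O(d^{-3})\Big),\\ \xi_{t+h}(a)&=\xi_t(a)+O\big(d^{-3}h/r_{t+h}(a)\big).\end{aligned}\tag{8}$$
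For $\tau=0$, these relations and the following estimates hold in differential form.

Note that $\Phi_d(1)\to2^{-1/2}>0.7$ and $|\Phi_d'(1)|\to2^{-3/2}<0.4$. While $\omega_t$ is below a small absolute constant, (8) therefore yields
$$\underline r_{t+h}\ge\underline r_t+0.7h,\qquad \underline r_{t+h}\,\omega_{t+h}\le\underline r_t\,\omega_t+h\,(0.4\,\omega_t+Cd^{-3}).$$
Thus $\omega_{t+h}\le(1-p)\omega_t+pC'd^{-3}$, where
$$p=\frac{0.3h}{\underline r_t+0.7h}\ge\frac{0.15h}{t+t_0}\ge0.15\,\big(s(t+h)-s(t)\big).$$
Here we used $\|v_\mu\|\le1$. Consequently, $\omega_t$ stays small and
$$\omega_t\le e^{-0.15s(t)}\omega_0+C'd^{-3}.\tag{9}$$

Now (i) follows from (8). By (i), the change of $\xi$ in the step starting at $n\tau$ is $O(d^{-3}\tau/(n\tau+t_0))$. Since $\sum_{n\tau\le t}\tau/(n\tau+t_0)\le1+s(t)$, we obtain (ii).

For (iii), let first $\tau=0$. Then $\partial_s\xi(a)$ is $(t+t_0)/r_t(a)$ times the tangential part of (7). Set $\chi=(t+t_0)/(\sqrt2\,\underline r_t)$. For $s\ge d$, (i) gives $\chi=1+o(1)$.

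For the particle seed, all radii and all moment vectors coincide, so (6) follows directly from Lemma A.1. For the product seed, we replace $r_t(a)$ by $\underline r_t$ in the prefactor. Inside $Q_j$, we replace $\beta$ by $1$ and $m(\xi(a))$ by $m(\xi(b))$. By (9) and Lemma A.1(a),(b), each replacement costs $O(d^{-6})$.

If $\tau>0$ and $s\ge d$, then $\|X_t(a)-X_{[t]}(a)\|/r_t(a)=O(e^{-d})$. We may therefore exchange $t$ and $[t]$ in the prefactor, the tangential projection and the polynomial terms. This costs $O(d^Ce^{-d})$, so (6) remains valid. ∎

## C Proof of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** We let $\varepsilon$ and $\tau$ depend arbitrarily on $d$.

*1. A common scalar map.* The set
$$\mathcal K=\{f_k(\sigma):2\le k\le J,\ 0\le\sigma\le\infty\}$$
is compact in $C(I)$. For odd $f$ with $m_2[f]=1$, put $u_j[f]=f^{2j-1}-m_{2j}[f]f$. The Gram matrix of $u_2[f],\dots,u_J[f]$ in $L^2(\lambda)$ is
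$$\Gamma_{ij}[f]=m_{2i+2j-2}[f]-m_{2i}[f]\,m_{2j}[f].$$
It is positive definite on $\mathcal K$, because there $f_\#\lambda$ has infinite support. Hence it is uniformly positive definite on a bounded neighborhood of $\mathcal K$. All constants below refer to this neighborhood and to $R=2+\max_{\mathcal K}\|f\|_\infty$. We choose $\delta\in(0,1)$ small after these constants are fixed.

By Lemma B.1(ii) and continuity, the directions stay in $\Xi_R$ for $s\le d$. The assertion holds there, since $F_{d,s}=\mathrm{Id}+o(1)$. For $s\ge d$, define $\varphi_s\in C(I)$ by
$$\partial_s\varphi=-\sum_{j=2}^Jg_j\,u_j[\varphi],\qquad\varphi_d=\mathrm{Id}.\tag{10}$$
This map stays odd and strictly increasing, and $m_2[\varphi]=1$ is preserved. Set
$$\zeta(s)=d^{-1/4}+\sup_{a\in G_d}\max_i|\xi(a)_i-\varphi_s(a_i)|.$$
Call $s$ *admissible* if $\zeta\le\delta$ and $\operatorname{dist}(\varphi,\mathcal K)\le\delta$ on $[d,s]$.

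Up to an admissible time, Lemma B.1 applies, and (2) gives $m_n(\xi(a))=m_n[\varphi]+O(\zeta)$ for every fixed $n$. Comparing (6) with (10), Gronwall's inequality yields, for admissible $s\le s'$,
$$\zeta(s')\le\big(\zeta(s)+Ce_d(s'-s)\big)\exp\Big(C\int_s^{s'}|g|\Big).\tag{11}$$
Furthermore, (6) implies
$$\partial_sm_{2i}(\xi(a))=-2i\sum_j\Gamma_{ij}[\varphi]g_j+O(\zeta|g|+e_d).$$
By Lemma A.1(c), we obtain
$$q_j=c_j\kappa_{2j}[\varphi]+O(\zeta),\qquad\partial_sq=-A[\varphi]\,g+O(\zeta|g|+e_d),\tag{12}$$
where $A=T\Gamma$ and $T_{ji}=2i\,c_j\,\partial\kappa_{2j}/\partial m_{2i}$. The matrix $T$ is lower triangular with diagonal entries $2jc_j$. Hence the leading principal minors of $A$ are bounded below by a positive constant.

We construct admissible times $s_2=d$ and $s_3,\dots,s_{J+1}$, with $d^{2k-3}\ll s_k\ll d^{2k-1}$ for $k\ge3$, such that
$$\zeta(s)+\|\varphi_s-F_{d,s}\|_\infty\to0\tag{13}$$
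uniformly on $[d,s_k]$. This holds for $k=2$. Suppose that $s_k$ has been constructed. Then $\varphi_{s_k}=f_{k-1}(\infty)+o(1)$.

If $k\le J$, fix $\Sigma>0$ and consider the interval $[s_k,\Sigma d^{2k-1}]$. If $k=J+1$, consider $[s_k,S_d]$, which we may assume to be nonempty. Since $e_d\le d^{-2J}$ and $e_dS_d\to0$, the length of the interval is $o(1/e_d)$ in both cases. We work on its admissible part.

*2. The lower cumulants stay small.* Put $\bar g=e_d+\sum_{j=k}^J|g_j|$. Then $\bar g=O(d^{1-2k})$ for $k\le J$, and $\bar g=e_d$ for $k=J+1$. We claim that
$$q_j=o(1)\quad(2\le j<k),\qquad\int_{s_k}^s|g|\le o(1)+C\int_{s_k}^s\bar g.\tag{14}$$
For $k=2$ this is trivial, so let $k\ge3$. A prime denotes restriction to the indices $2,\dots,k-1$.

Factor $A'=\mathsf L\mathsf U$, with $\mathsf L$ unit lower triangular and $\mathsf U$ upper triangular. Both factors are smooth functions of the moments of $\varphi$. The diagonal of $\mathsf U$ is bounded below by a positive constant, and $|\partial_s\mathsf L^{-1}|\le C|g|$. Set
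$$y=\mathsf L^{-1}q',\qquad D=\sum_{j=2}^{k-1}d^{1-2j}|y_j|.$$
Since $\mathsf L$ is unit lower triangular, we have $g_j=d^{1-2j}y_j+o(1)D$ for $j<k$. Hence (12) becomes
$$\partial_sy_j=-\sum_{l=j}^{k-1}\mathsf U_{jl}\,d^{1-2l}y_l+O\big((\zeta+|y|+o(1))D+\bar g\big).$$

Choose constants $\alpha_2,\dots,\alpha_{k-1}>0$ successively so that $\alpha_l\mathsf U_{ll}-\sum_{j<l}\alpha_j|\mathsf U_{jl}|\ge2$ throughout the neighborhood of $\mathcal K$. Then $V=\sum_j\alpha_j|y_j|$ satisfies, almost everywhere,
$$\partial_sV\le-2D+C(\zeta+V+o(1))D+C\bar g\le-D+C\bar g.\tag{15}$$
The last inequality holds while $V\le\delta$, provided that $\delta$ is small.

By (12), $V(s_k)=o(1)$. Moreover, $D\ge c\,d^{3-2k}V$ and $\bar g=o(d^{3-2k})$. Thus (15) keeps $V=o(1)$, and the restriction $V\le\delta$ is never violated. Integrating (15) and using $|g|\le CD+\bar g$ proves (14).

From (11) and (14) we conclude that $\zeta=o(1)$. If $k=J+1$, then even $\int|g|=o(1)$, so $\varphi=f_J(\infty)+o(1)$. In this case the whole interval is admissible by continuity, and (13) holds on it.

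*3. Identification of stage $k\le J$.* Now $\int|g|\le C\Sigma+o(1)$. By (12) and (14),
$$\Delta_j:=m_{2j}[\varphi]-(2j-1)!!=o(1),\qquad2\le j<k.$$
Let $p[\varphi]=P_{2k-1}[\varphi]\circ\varphi$. This function is $u_k[\varphi]$ minus its orthogonal projection onto the span of $u_2[\varphi],\dots,u_{k-1}[\varphi]$. For suitable scalars $\tilde g_j$, (10) therefore gives
$$\begin{aligned}\partial_s\varphi&=-g_k\,p[\varphi]-\sum_{j<k}\tilde g_j\,u_j[\varphi]+O(d^{-2k-1}),\\ \partial_s\Delta_i&=-2i\sum_{j<k}\Gamma_{ij}\tilde g_j+O(d^{-2k-1}),\qquad2\le i<k.\end{aligned}$$
Solving the second line for $\tilde g$, we obtain
$$\partial_s\varphi=-g_k\,p[\varphi]+\sum_{i<k}Z_i[\varphi]\,\partial_s\Delta_i+O(d^{-2k-1}).$$
Each $Z_i[\varphi]$ is a polynomial in $\varphi$ whose coefficients depend smoothly on the moments. Thus $Z_i$ is bounded and $\|\partial_sZ_i\|_\infty\le C|g|$. Integration by parts shows that the time integral of the sum is $o(1)$.

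By (12), $g_k=d^{1-2k}(c_k\kappa_{2k}[\varphi]+o(1))$. In the variable $\sigma=s/d^{2k-1}$, we arrive at
$$\varphi=f_k(0)-c_k\int_{s_k/d^{2k-1}}^\sigma\kappa_{2k}[\varphi]\,p[\varphi]\,\mathrm d\sigma'+o(1).$$
The lower limit tends to zero, and the integrand is Lipschitz in $\varphi$ near $\mathcal K$. Comparison with (3) and Gronwall's inequality give
$$\varphi_s=f_k(\sigma)+o(1)=F_{d,s}+o(1).$$
By continuity, the whole interval is admissible and (13) holds on it.

Since $\Sigma$ was arbitrary, the same is true for a sufficiently slowly growing sequence $\Sigma_d\to\infty$ with $\Sigma_d\le\log d$. We set $s_{k+1}=\Sigma_dd^{2k-1}$. This completes the induction, so (13) holds up to $S_d$. Together with Lemma B.1(i), this proves the theorem. ∎

**Proof of Corollary 4.2.** Rescale all measures by $1/\ell(t)$, and let $\rho=(F_{d,s(t)})_\#\lambda$. This law is centered, has variance $1+o(1)$ and has uniformly bounded support.

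Since $\|X_t(a)\|\le C\ell(t)$ on $\operatorname{supp}\nu_d$, the complement of $G_d$ is negligible. By Theorem 4.1, the rescaled $\mu_t$ is at $W_2$-distance $o(1)$ from $(d^{-1/2}\mathrm{Id})_\#\rho^{\otimes d}$. The rescaled $\gamma(t)$ is at distance $o(1)$ from $(d^{-1/2}\mathrm{Id})_\#\mathcal N^{\otimes d}$. The first claim follows because $W_2^2$ is additive for product measures.

By Chebyshev's inequality, all three mean distances in the definition of $\mathcal D_K^2$ tend to $\sqrt2$. Hence the rescaled squared discrepancy tends to zero, while the rescaled $\mathcal D_K^2(\delta_0,\gamma(t))$ tends to $1-2^{-1/2}$. ∎

## D Proof of Proposition 3.1

**Proof of (i).** Consider stage $k\in\{2,3\}$, started at a map with continuous positive derivative. Write $n=2k-1$, $f=f_k$, $\rho=f_\#\lambda$ and $P=P_n[f]$. Since the lower moments are Gaussian, $\kappa:=\kappa_{2k}[f]=m_{2k}[f]-n!!$. By orthogonality,
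$$\partial_\sigma\kappa=-2kc_k\,\kappa\int P^2\,\mathrm d\rho.$$
We first show that the stage is regular if $\kappa(0)<0$. In this case $\kappa$ stays negative.

*1. Entropy.* Let $H(\rho)=-\int\rho\log\rho=H(\lambda)+\int\log f'\,\mathrm d\lambda$. Matching of the lower moments and Gaussian integration by parts give
$$\int P'\,\mathrm d\rho=\int P'\,\mathrm d\mathcal N=\int xP\,\mathrm d\mathcal N=\int xP\,\mathrm d\rho-\kappa=-\kappa.$$
Since $\partial_\sigma\log f'=-c_k\kappa\,P'\circ f$, we obtain
$$\partial_\sigma H(\rho)=c_k\kappa^2\ge0.\tag{16}$$

Laws with second moment at most one and a common lower entropy bound form a weakly compact set of absolutely continuous measures. By compactness and lower semicontinuity, $\int p^2\,\mathrm d\rho\ge c|p|^2$ for all polynomials $p$ of degree at most $n$. Here $|p|$ is the Euclidean norm of the coefficients.

As $|P|\ge1$, the cumulant decays exponentially. In the time $\mathrm d\vartheta=c_k|\kappa|\,\mathrm d\sigma$, we have
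$$\partial_\vartheta f=P\circ f,\qquad\int|P|\,\mathrm d\vartheta\le\int|P|^2\,\mathrm d\vartheta<\infty$$
on the maximal interval of existence. If $f$ stays bounded, it follows that the solution is global in $\sigma$ and that $f$ and $\log f'$ converge uniformly. The stage is then regular, and its limit again has a continuous positive derivative.

*2. Boundedness.* Let $\Lambda=\max f\ge1$, so that $\partial_\vartheta\Lambda=P(\Lambda)$. Since $P$ is odd and monic,
$$\max_{|x|\le\Lambda}P'(x)-(n+1)\frac{P(\Lambda)}\Lambda\le-\Lambda^{n-1}+C|P|\Lambda^{n-3}\le C'|P|^2.$$
The last step uses Young's inequality and $2(n-3)\le n-1$, which holds for $n\le5$. Integration gives $f'\le C\Lambda^{n+1}$. Hence $f\ge\Lambda/2$ on an interval of length at least $c\Lambda^{-n}$. Since $\lambda$ is uniform,
$$n!!\ge m_{n+1}[f]\ge c\Lambda.$$
Thus $\Lambda$ is bounded.

*3. The explicit stage.* The uniform law has $\kappa_4=-\frac65$, so stage 2 is regular and nonconstant. Here $P=x^3-m_4x$, and therefore $\partial_\vartheta f^{-2}=-2+2m_4f^{-2}$. It follows that $f(\sqrt3x)^{-2}$ is a positive multiple of $x^{-2}-\theta$, with $\theta$ increasing from zero. This proves (4).

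The equation $\partial_\vartheta f=P\circ f$ can be continued through all $\theta<1$ and strictly increases $m_4$. Hence $\theta^*$ is unique. We have $m_4=N_2/N_1^2$ and $m_6=N_3/N_1^3$, where the functions
$$N_j(\theta)=\int_0^1\Big(\frac{\theta x^2}{1-\theta x^2}\Big)^j\mathrm dx$$
are increasing. With $A=\operatorname{artanh}(\sqrt\theta)/\sqrt\theta$ and $W=1/(1-\theta)$, they are
$$N_1=A-1,\qquad N_2=\frac{W-3A}2+1,\qquad N_3=\frac{2W^2-9W+15A}8-1.$$
Thus $m_4=2.970\ldots$ at $\theta=0.82$ and $m_4=3.032\ldots$ at $\theta=0.83$, which locates $\theta^*$. At $\theta^*$, we get
$$m_6\le\frac{N_3(0.83)}{N_1(0.82)^3}<\frac{4.19}{0.6588^3}<15.$$
Hence stage 3 starts with $\kappa_6<0$, and it is regular and nonconstant as well. ∎

**Proof of (ii).** We run the stages backwards and use compactness.

Let $\mathcal M_k$ be the set of symmetric, compactly supported laws whose moments are Gaussian up to order $2k$ and within $\delta_k$ of the Gaussian ones up to order $4k$. We choose $\delta_1\le1$ and $\delta_k\le\delta_{k-1}/2$ so small that this closeness makes the matrices $(m_{i+j})_{0\le i,j\le2k}$ uniformly positive definite. Gauss–Hermite quadrature shows that $\mathcal M_k\ne\emptyset$.

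For $k\ge2$, transport $\rho\in\mathcal M_k$ by $\partial_\vartheta x=-P_{2k-1}(x)$, where $P_{2k-1}$ belongs to the current law. By symmetry, this polynomial depends only on the moments up to order $4k-4$. As long as these stay within $\delta_{k-1}$ of the Gaussian ones, its coefficients are bounded independently of $\rho$. Hence $P_{2k-1}(x)\ge x^{2k-1}/2$ beyond some $R_k\ge1$, and
$$|x(\vartheta)|\le\max\Big\{R_k,\ \min\big\{|x(0)|,\ ((k-1)\vartheta)^{-1/(2k-2)}\big\}\Big\}.\tag{17}$$

Let $R\ge R_k$. By (17) and the initial bound on $m_{4k}$, the points with $|x(0)|>R$ contribute at most $CR^{-4}$ to each moment of order at most $4k-4$. The other points stay in $[-R,R]$ and move by at most $C_R\vartheta$. Choose first $R$ large and then $\vartheta_k>0$ small, independently of $\rho$. Then these moments change by less than $\delta_{k-1}/2$ on $[0,\vartheta_k]$.

The moments of order less than $2k$ are conserved. By (17), the time-$\vartheta_k$ map $\mathcal B_k$ therefore sends $\mathcal M_k$ into the set $\mathcal C_{k-1}$ of laws in $\mathcal M_{k-1}$ supported in a fixed compact interval.

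The sets $\mathcal C_k$ are nonempty and weakly compact. The maps $\mathcal B_k\colon\mathcal C_k\to\mathcal C_{k-1}$ are continuous by Gronwall's inequality for the distance $W_1$. Their inverse limit is thus nonempty, so there are $\lambda_k\in\mathcal C_k$ with
$$\lambda_{k-1}=\mathcal B_k\lambda_k\qquad\text{for all }k\ge2.$$
Each $\lambda_k$ has at least $2k+1$ support points and is a homeomorphic image of $\lambda:=\lambda_1$. Hence $\lambda$ has infinite support.

Finally, reverse the path from $\lambda_k$ to $\lambda_{k-1}$. Along the reversed path, $\kappa_{2k}$ increases from a negative value to zero at the rate $2k\int P_{2k-1}^2\,\mathrm d\rho$. This rate lies between two positive constants. The substitution $\mathrm d\vartheta=c_k|\kappa_{2k}|\,\mathrm d\sigma$ therefore maps $[0,\vartheta_k)$ onto $[0,\infty)$ and turns the path into the solution of (3). Thus every stage of $\lambda$ is regular and nonconstant. ∎
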